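# Analytic classifiers from the weighted integral probability metric require a reproducing kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which hypothesis spaces give a closed-form classifier in positive-unlabeled (PU) learning. Kwon et al. (2019) expressed hinge risk minimization through a weighted integral probability metric (WIPM). For a ball in a reproducing kernel Hilbert space (RKHS), they obtained a classifier that compares two sample averages. In this paper, we prove the converse for every compact symmetric class of continuous functions on a cube whose span can interpolate finite data. If the classifier compares two averages with arbitrary weights, then the weights are, up to rescaling, a continuous strictly positive definite kernel. The same holds if we assume only that pooling two problems never overturns a label on which they agree. In addition, in dimension at least two, the closed convex hull of the class coincides with an RKHS ball, apart from functions that never vanish. No differentiability is assumed of the hypotheses, the weights, or the norm. Finally, we show by examples that both restrictions in the last statement are necessary.

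## 1 Introduction

In many classification tasks, negative labels are not recorded, and a classifier must be trained from one positive sample and one unlabeled sample. This problem is called PU learning (Elkan and Noto, 2008). A common approach rewrites the risk in terms of the two observable distributions and minimizes its empirical version numerically (du Plessis et al., 2015; Kiryo et al., 2017).

Kwon et al. (2019), building on Sriperumbudur et al. (2012), found a case that needs no numerical optimization. They showed that over any symmetric class of functions bounded by one, minimizing the hinge risk amounts to computing a WIPM. When the class is an RKHS ball, the WIPM is called the weighted maximum mean discrepancy (WMMD). The label of a test point is then found by comparing a kernel average over the positive sample with one over the unlabeled sample.

The link with the hinge risk holds for general hypothesis spaces, whereas the closed form is derived only for RKHS balls. It is therefore natural to look for other hypothesis spaces with an equally simple classifier. There appears to be room for them, because classification uses only the sign of the optimizer, and the optimizer itself may depend on the data in any nonlinear way. On a finite input space, for instance, every $\ell_p$ ball with $1<p<\infty$ gives such a classifier.

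In this paper, we show that this freedom disappears when the input space is a cube. Our main contributions are:

- We prove that a WIPM classifier compares two averages if and only if it respects pooling, and that this happens if and only if it is a WMMD classifier (Theorem 1). Continuity, symmetry, and positive definiteness of the kernel are all conclusions.
- In dimension $d\ge2$, we prove that the labels determine the hypothesis space up to scale, convexification, and functions without zeros. In particular, the WIPM equals the WMMD whenever the classifier is not constant (Theorem 2).
- We show that Theorem 2 fails for $d=1$ and cannot be extended to functions without zeros (Proposition 2). We also show that a score independent of the class-prior does not require an RKHS (Proposition 3).

## 2 Preliminaries

This section fixes the setting and recalls the two classifiers that we compare.

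### 2.1 Problem settings

Let $\mathcal X=[0,1]^d$. For a distribution $P$ of $(X,Y)$ on $\mathcal X\times\{\pm1\}$ with class-prior $\pi_+=P(Y=1)\in(0,1)$, define the signed measure
$$\mu_P=2\pi_+P_{X\mid Y=1}-P_X .$$
It is linear in $P$. A *problem* is a finitely supported $P$ with $\mu_P\ne0$.

Let $\mathcal E$ be the space of finitely supported signed measures on $\mathcal X$. We write $\mu(f)=\int f\,d\mu$, and $\|\mu\|$ for the total variation norm. Every nonzero $\mu\in\mathcal E$ with $\|\mu\|<1$ equals $\mu_P$ for some problem. To see this, label its positive part $+1$ and its negative part $-1$, and split the remaining mass equally between the two labels at one point. Our statements are invariant under positive scaling of $\mu$, so they also cover the signed measure formed from two PU samples.

A hypothesis space $\mathcal F$ is *admissible* if it satisfies the following assumptions.

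- **(A1)** $\mathcal F=-\mathcal F$, and $\|f\|_\infty\le1$ for all $f\in\mathcal F$.
- **(A2)** $\mathcal F$ is a compact subset of $C(\mathcal X)$.
- **(A3)** No nonzero $\mu\in\mathcal E$ vanishes on all of $\mathcal F$.

Assumption (A1) is that of Kwon et al. (2019), and (A2) ensures that optimizers exist. Assumption (A3) says that the span of $\mathcal F$ interpolates arbitrary values on finite sets. Suitably scaled Gaussian RKHS balls, bounded Lipschitz balls, and Sobolev balls of sufficient order are admissible. We do not assume convexity, and we write $\overline{\mathcal F}$ for the closed convex hull.

### 2.2 WIPM and WMMD classifiers

Set $N(\mu)=\max_{f\in\mathcal F}\mu(f)$, so that
$$N(\mu_P)={\rm WIPM}(P_X,P_{X\mid Y=1};2\pi_+,\mathcal F).$$
An *optimizer* for $\mu$ is an $f\in\mathcal F$ with $\mu(f)=N(\mu)$. The hinge risk of $f$ equals $1-\mu_P(f)$, so the optimizers for $\mu_P$ are the hinge risk minimizers (Kwon et al., 2019, Theorem 1). The *WIPM classifier* labels $z$ positive if $f(z)>0$, and negative otherwise.

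For a continuous strictly positive definite kernel $k$, let $\mathcal H_k$ be its RKHS and $\mathcal H_{k,r}$ the closed ball of radius $r$. Put $k_z=k(z,\cdot)$ and $K\mu=\int k_x\,d\mu(x)$. The optimizer over $\mathcal H_{k,r}$ is $rK\mu/\|K\mu\|_{\mathcal H_k}$. Thus the *WMMD classifier* labels $z$ positive exactly when $K\mu_P(z)>0$. If $k>0$, this condition reads
$$\frac1{2\pi_+}<\frac{\int k(z,x)\,dP_{X\mid Y=1}(x)}{\int k(z,x)\,dP_X(x)},$$
and the right-hand side is the WMMD score.

## 3 Analytic classifiers and reproducing kernels

In this section, we define the closed form under study and characterize it.

We say that $\mathcal F$ has an *analytic classifier* if there are functions $k_{\rm p},k_{\rm u}:\mathcal X^2\to\mathbb R$ such that, for every problem, every optimizer $f$, and every $z$,
$$f(z)>0\iff 2\pi_+\int k_{\rm p}(z,x)\,dP_{X\mid Y=1}(x)>\int k_{\rm u}(z,x)\,dP_X(x).\tag{1}$$
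The two functions are arbitrary. They may differ from each other, and they may be asymmetric, signed, or discontinuous.

We say that $\mathcal F$ *respects pooling* if the following holds whenever $P$, $P'$, and a mixture $P''$ of them are problems. If an optimizer for $P$ and an optimizer for $P'$ give $z$ the same label, then every optimizer for $P''$ gives $z$ that label. A failure of this property is a form of Simpson's paradox for the learning rule.

**Theorem 1 (Characterization of analytic WIPM classifiers).** *Let $d\ge1$ and let $\mathcal F$ be admissible. The following are equivalent.*

*(a) $\mathcal F$ respects pooling.*

*(b) $\mathcal F$ has an analytic classifier.*

*(c) There is a continuous, symmetric, strictly positive definite kernel $k$ such that ${\rm sgn}\,f={\rm sgn}\,K\mu_P$ on $\mathcal X$ for every problem $P$ and every optimizer $f$. Here ${\rm sgn}\,0=0$.*

*In this case $k$ is unique up to a positive constant. The functions in (1) satisfy $k_{\rm p}(z,x)=k_{\rm u}(z,x)=c(z)k(z,x)$ for some $c(z)>0$.*

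We give the proof in Appendix A. Its main step is the symmetry of $k$. Adding mass on the current decision boundary moves the boundary without changing the WIPM. The additive statistic then changes through the columns of the weight function, while the optimizer changes through its rows. The two must keep the same sign, and this forces the rows to match the columns after rescaling.

Kwon et al. (2019) contrast their score with that of Blanchard et al. (2010), which uses different bandwidths in the numerator and the denominator. Theorem 1 shows that no admissible hypothesis space produces a rule (1) with two different bandwidths. It also excludes the Epanechnikov kernel rule, since that kernel has finite rank on small sets.

## 4 Hypothesis space of an analytic classifier

Theorem 1 identifies the labels. In this section, we identify the hypothesis space that produces them.

### 4.1 Rigidity in dimension at least two

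**Theorem 2 (Rigidity of the RKHS ball).** *Let $d\ge2$, and let $\mathcal F$ be admissible and satisfy the conditions of Theorem 1 with kernel $k$. Then there is $r>0$ such that, for every function $f$ with at least one zero in $\mathcal X$,*
$$f\in\overline{\mathcal F}\iff f\in\mathcal H_{k,r}.$$
*Consequently, for every problem whose classifier is not constant, the unique optimizer is $rK\mu_P/\|K\mu_P\|_{\mathcal H_k}$, and*
$${\rm WIPM}(P_X,P_{X\mid Y=1};2\pi_+,\mathcal F)={\rm WMMD}_k(P_X,P_{X\mid Y=1};2\pi_+,r).$$

The theorem is deduced from the following proposition. We say that a function *changes sign* on a set if it takes both a strictly positive and a strictly negative value there.

**Proposition 1 (Gradients that preserve zeros).** *Let $d\ge2$ and let $k$ be continuous and strictly positive definite. Suppose that $\Phi:\mathcal H_k\to\mathbb R$ has a 1-Lipschitz gradient $G$, and that $g(z)=0$ implies $G(g)(z)=0$. Then, among functions $g$ that change sign on $\mathcal X$, the value $\Phi(g)$ depends only on $\|g\|_{\mathcal H_k}$.*

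Both results are proved in Appendix B.

As an application, take two bump functions with small disjoint supports. Every function in their span has a zero, so Theorem 2 requires the corresponding section of $\overline{\mathcal F}$ to be an ellipse. For the usual ball of $W^{s,p}$, with integer $s>d/p$ and $1<p<\infty$, the section is an $\ell_p$ disc. Hence for $d\ge2$, such a ball respects pooling if and only if $p=2$. The bounded Lipschitz ball is excluded in the same way.

### 4.2 Limits of the characterization

**Proposition 2 (Sharpness of Theorem 2).**

*(a) For every $d$, there is a convex admissible space that has the Gaussian WMMD classifier but is not an RKHS ball.*

*(b) For $d=1$, there is a convex admissible space that has a Gaussian WMMD classifier, but for which the ratio of WIPM to WMMD varies among problems with nonconstant classifiers.*

A second advantage of the WMMD classifier is that its score does not involve $\pi_+$. This property is not special to Hilbert spaces, as the monotonicity argument of Topkis (1978) shows.

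**Proposition 3 (Scores independent of the class-prior).** *Let $\mathcal F$ be admissible and closed under pointwise maxima, as the bounded Lipschitz ball is. Fix distributions $Q_{\rm p},Q_{\rm u}$ on $\mathcal X$. For each $\pi\in(0,1)$, the measure $2\pi Q_{\rm p}-Q_{\rm u}$ has a largest optimizer $f_\pi$, and $f_\pi$ is nondecreasing in $\pi$.*

Thus the label of $z$ is found, apart from ties, by comparing $\pi$ with $\inf\{\pi':f_{\pi'}(z)>0\}$. Appendix C contains the proofs of both propositions.

## 5 Related work

**Closed-form classifiers:** Sriperumbudur et al. (2012) and van Rooyen et al. (2015) obtained kernel mean classifiers by minimizing a linear loss in an RKHS. Kwon et al. (2019) did so for PU data. These works start from the kernel, and we know of no earlier converse. Argyriou et al. (2009) and Dinuzzo and Schölkopf (2012) characterized the penalties that admit a representer theorem. They assume a Hilbert space from the outset and constrain the whole minimizer, for arbitrary linear measurements. We use only signs and point evaluations, and we construct the inner product.

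**Characterizations of ellipsoids:** An analytic classifier supplies, for each $z$, a projection of $N$-norm one with kernel $\mathbb R\delta_z$ (Lemma 1 below). The Blaschke–Kakutani theorem characterizes Euclidean norms in dimension at least three by the existence of such projections in all directions (Kakutani, 1939). Ivanov et al. (2023) proved a local version in finite dimensions, which needs an open set of subspaces. Here we have only a $d$-parameter family of directions in an infinite-dimensional space, and any finitely many of them are linearly independent. These theorems therefore do not apply. Our last step, which joins overlapping Euclidean pieces, resembles the construction of Hilbert components by Kalton and Wood (1976).

**Pooling:** The passage from a pooling axiom to an additive rule is familiar in voting theory (Young, 1975), and the first step of Lemma 1 uses that idea. The new content is the symmetry of the weights and the rigidity of the hypothesis space.

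## 6 Concluding remarks

Among admissible hypothesis spaces, the WMMD classifier is the only WIPM classifier that compares two averages, and the only one that respects pooling. In dimension at least two, a hypothesis space with this classifier also has the WMMD optimizer whenever both labels are predicted.

The results have two limits. Assumption (A3) excludes classes with a finite-dimensional span. Also, the closed form in (1) does not cover rules that combine several averages nonlinearly. We do not characterize either case.

## Appendix A Proof of Theorem 1

We extend $N$ to all finite signed measures. It satisfies $N(\mu)\le\|\mu\|$ and is a norm on $\mathcal E$. By (A2), it is continuous along bounded weakly convergent sequences. The set $\overline{\mathcal F}$ is compact in $C(\mathcal X)$, and hence in the topology of pointwise convergence. By the Hahn–Banach theorem, any function $f$ on $\mathcal X$ satisfies
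$$f\in\overline{\mathcal F}\iff \mu(f)\le N(\mu)\ \text{ for all }\mu\in\mathcal E.\tag{2}$$

Clearly (c) implies (b). Both sides of the inequality in (1) are linear in $P$, so (b) implies (a). We assume (a) from now on.

### A.1 The additive statistic

**Lemma 1.** *There is a continuous $a:\mathcal X^2\to\mathbb R$ with $a(z,z)=1$ such that $A\mu(z):=\int a(z,x)\,d\mu(x)$ has the following properties.*

*(i) ${\rm sgn}\,f={\rm sgn}\,A\mu$ for every nonzero $\mu\in\mathcal E$ and every optimizer $f$.*

*(ii) Arbitrary values on a finite set are attained by $A\mu$ for some $\mu\in\mathcal E$.*

*(iii) If $\mu\in\mathcal E$ and $tA\mu(z)\ge0$, then $N(\mu+t\delta_z)\ge N(\mu)$.*

*(iv) Every finite signed measure satisfies $N(\mu-A\mu(z)\delta_z)\le N(\mu)$. If $f\in\overline{\mathcal F}$ and $\mu(f)=N(\mu)$, then $f\cdot A\mu\ge0$ on $\mathcal X$.*

*(v) There is $c>0$ with $c\,a(z,\cdot)\in\overline{\mathcal F}$ for all $z$.*

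*Proof.* [Step 1] Fix $z$ and a finite set $S\ni z$. Let $C$ consist of $0$ and the nonzero measures on $S$ that have an optimizer with $f(z)\le0$. Pooling a problem with itself shows that all optimizers of such a measure have $f(z)\le0$.

The cone $C$ is closed by (A2) and convex by (a). By symmetry, $C\cup(-C)=\mathbb R^S$. Also $\delta_z\notin C$, since $N(\delta_z)>0$. Choose a linear functional $\lambda$ with $\lambda\le0$ on $C$ and $\lambda(\delta_z)=1$. If $\lambda(\mu)<0$, then $-\mu\notin C$, so $\mu\in C$. Hence $C=\{\lambda\le0\}$.

This determines $\lambda$, so the functionals for different $S$ are compatible. Put $a(z,x)=\lambda(\delta_x)$. Applying the description of $C$ to $\mu$ and $-\mu$ gives (i).

[Step 2] Let $\mu\in\mathcal E$ be nonzero, with optimizer $f$. Since $\mu(f)>0$, property (i) gives
$$\mu(\{x\})\,A\mu(x)>0\quad\text{for some }x.\tag{3}$$
So the matrix of $a$ on any finite set is invertible, which proves (ii). Property (iii) follows from $N(\mu+t\delta_z)\ge\mu(f)+tf(z)$, and it is trivial for $\mu=0$.

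Applying (iii) to $\mu-A\mu(z)\delta_z$ gives the first claim of (iv) on $\mathcal E$. Therefore $|A\mu(z)|\,N(\delta_z)\le2N(\mu)$. Since $N(\delta_z)$ is continuous and positive, (2) gives (v).

[Step 3] By (v), the functions $a(z,\cdot)$ lie in a compact subset of $C(\mathcal X)$. Suppose that $z_n\to z$ and $a(z_n,\cdot)\to\varphi$ uniformly. Then $\varphi(z)=1$. If $\mu\in\mathcal E$ and $\mu(\varphi)>0$, an optimizer for $\mu$ is eventually positive at $z_n$. It is thus nonnegative at $z$, and so $A\mu(z)\ge0$. Hence $a(z,\cdot)$ is a multiple of $\varphi$, and therefore equals $\varphi$. This proves that $a$ is continuous.

The first claim of (iv) now extends to all finite signed measures by weak approximation. The second follows from $N(\mu)\ge\mu(f)-A\mu(z)f(z)$. ∎

### A.2 Moving the decision boundary

Write $A^*\beta(x)=\int a(z,x)\,d\beta(z)$.

**Lemma 2.** *Let $B\subseteq\mathcal X$ be compact and convex, with $a\ge1/2$ on $B\times B$. Let $\mu\in\mathcal E$ be such that $A\mu$ takes both values $\pm1$ on $B$, and let $f$ be an optimizer. For $0<|t|<1/\|a\|_\infty$, there are probability measures $\alpha,\beta$ on $B$ and a number $b$ with $bt\ge0$ such that*
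$$(f+bA^*\beta)\,(A\mu+tA\alpha)\ge0\quad\text{on }\mathcal X.$$

*Proof.* Replacing $(\mu,f)$ by $(-\mu,-f)$ if necessary, we may take $t>0$.

[Step 1] Let $\varepsilon=t/n$ and $\mu_0=\mu$. For $i<n$, put $\mu_{i+1}=\mu_i+\varepsilon\delta_{z_i}$, where $z_i\in B$ is a zero of $A\mu_i$. Such a zero exists because $\|A\mu_i-A\mu\|_\infty<1$.

If $\nu\in\mathcal E$ and $A\nu\ge0$ on $B$, then Lemma 1(iii) gives $N(\mu_{i+1}+\nu)\ge N(\mu_i+\nu)$.

Now take $\nu_0=-2\varepsilon\delta_y$ with $y\in B$. Then $A(\mu_{i+1}+\nu_0)(z_i)\le0$, so $N(\mu_i+\nu_0)\ge N(\mu_{i+1}+\nu_0)$. Hence $N(\mu_n)\le N(\mu)+4\varepsilon$.

As $n\to\infty$, a weak subsequential limit $\mu'=\mu+t\alpha$ of the final measures satisfies
$$N(\mu')\le N(\mu),\qquad N(\mu'+\nu)\ge N(\mu+\nu)\quad\text{whenever }A\nu\ge0\text{ on }B.$$

[Step 2] Let $D=\{f'\in\overline{\mathcal F}:\mu'(f')=N(\mu')\}$, a compact convex set. For $\nu$ as above and $s>0$, we have $N(\mu'+s\nu)-N(\mu')\ge s\nu(f)$. So an optimizer $f_s$ for $\mu'+s\nu$ has $\nu(f_s)\ge\nu(f)$. Its limit points as $s\downarrow0$ lie in $D$, which gives
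$$\max_{f'\in D}\nu(f')\ge\nu(f).\tag{4}$$

Let $\mathcal C$ be the convex cone of functions $bA^*\beta$, with $b\ge0$ and $\beta$ a probability measure on $B$. It is closed under pointwise limits, because $A^*\beta(y)\ge1/2$ and the probability measures on $B$ form a weakly compact set.

If $D$ were disjoint from $f+\mathcal C$, some $\nu\in\mathcal E$ would satisfy $\max_D\nu<\inf_{f+\mathcal C}\nu$. Then $\nu\ge0$ on $\mathcal C$, which means $A\nu\ge0$ on $B$. This contradicts (4). So some $f+bA^*\beta$ lies in $D$, and Lemma 1(iv) finishes the proof. ∎

### A.3 Symmetry of the weights

We next verify Kolmogorov's cycle criterion, known from reversible Markov chains (Kelly, 1979).

**Lemma 3.** *We have $a(y,z)a(z,y)\ge0$ for all $y,z$. Moreover, for all points $y_0,\dots,y_m=y_0$,*
$$\prod_{i<m}|a(y_i,y_{i+1})|=\prod_{i<m}|a(y_{i+1},y_i)|.$$

*Proof.* Write $a_{ij}=a(y_i,y_j)$ and fix $\varepsilon\in(0,1/2)$. Choose compact convex neighborhoods $B_i$ of $y_i$, with $B_m=B_0$, such that $|a-a_{ij}|\le\varepsilon$ on $B_i\times B_j$. By Lemma 1(ii), some $g=A\mu$ takes both values $\pm1$ on every $B_i$. Let $f$ be an optimizer for $\mu$, and set
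$$M_i(u)=\max\{|f(w)|:w\in B_i,\ |g(w)|\le u\}.$$
This function is nondecreasing. By Lemma 1(i), it is positive for $u>0$.

[Step 1] We claim that if $|a_{il}|>2\varepsilon$ and $|a_{lj}|>\varepsilon$, then for all small $u>0$,
$$M_j\!\left(\frac{|a_{jl}|+2\varepsilon}{|a_{il}|-2\varepsilon}\,u\right)\ \ge\ \frac{|a_{lj}|-\varepsilon}{|a_{li}|+\varepsilon}\,M_i(u).\tag{5}$$
Let $w$ attain $M_i(u)$. Take $|t|=u/(|a_{il}|-2\varepsilon)$, with $ta_{il}$ opposite in sign to $g(w)$. Apply Lemma 2 on $B_l$, and write $g'=g+tA\alpha$ and $f'=f+bA^*\beta$. Since $|tA\alpha(w)|>u$, the value $g'(w)$ is strictly opposite in sign to $g(w)$ and $f(w)$. As $f'g'\ge0$, we obtain
$$|b|\,(|a_{li}|+\varepsilon)\ge|f(w)|=M_i(u)>0 .$$

The function $bA^*\beta$ has a constant sign $\sigma$ on $B_j$. For small $u$, the intermediate value theorem gives $w'\in B_j$ with $g'(w')=-\sigma\varepsilon|t|$. Then $\sigma f'(w')\le0$, so
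$$|f(w')|\ge|b|\,(|a_{lj}|-\varepsilon),\qquad |g(w')|\le|t|\,(|a_{jl}|+2\varepsilon).$$
This proves (5).

[Step 2] Suppose that $p=\prod|a_{i,i+1}|$ exceeds $p'=\prod|a_{i+1,i}|$. Take $2\varepsilon<\min_i|a_{i,i+1}|$. Apply (5) once around the cycle with $(l,j)=(i,i+1)$, and once more with $(l,j)=(i+1,i+1)$. For small $u$, this gives
$$M_0(q_\varepsilon u)\ge Q_\varepsilon M_0(u),$$
where $q_\varepsilon\to p'/p<1$ and $Q_\varepsilon\to p/p'\in(1,\infty]$ as $\varepsilon\to0$. For small $\varepsilon$, this contradicts the monotonicity and positivity of $M_0$. Reversing the cycle gives $p=p'$.

[Step 3] Suppose that $a_{01}a_{10}<0$, and take $\varepsilon<\min(|a_{01}|,|a_{10}|)$. The construction of Step 1 with $i=l=j=0$ gives $bt>0$. At a zero $w'\in B_1$ of $g$, we also have $f(w')=0$. Thus $f'(w')g'(w')=bt\,A^*\beta(w')\,A\alpha(w')<0$, a contradiction. ∎

### A.4 Completion of the proof

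Choose $\delta>0$ such that $a(y,z)\ge1/2$ when $|y-z|\le\delta$. Join a fixed base point to $z$ by a chain $(y_i)$ with steps at most $\delta$, and put
$$\omega(z)=\prod_i\frac{a(y_i,y_{i+1})}{a(y_{i+1},y_i)}>0 .$$
By Lemma 3, this does not depend on the chain. Now apply Lemma 3 to the cycle formed by a chain to $y$, the edge from $y$ to $z$, and a reversed chain to $z$. We obtain $\omega(y)a(y,z)=\omega(z)a(z,y)$. In particular, $\omega$ is continuous.

Hence $k(z,x)=\omega(z)a(z,x)$ is continuous and symmetric, and $K\mu$ has the sign of $A\mu$. Applying (3) to an eigenvector of a Gram matrix of $k$ shows that its eigenvalue is positive. This proves (c).

Next suppose that (1) holds. Mixing a problem with the uniform distribution on $\{(x,1),(x,-1)\}$ does not change its optimizers. As the weight of the latter tends to one, the difference between the two sides of the inequality in (1) tends to $k_{\rm p}(z,x)-k_{\rm u}(z,x)$. Both labels of $z$ occur among problems, so this limit is zero.

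Thus $k_{\rm p}(z,\cdot)$ and $k(z,\cdot)$ define the same open half-space of $\mathcal E$, and $k_{\rm p}(z,\cdot)=c(z)k(z,\cdot)$ with $c(z)>0$. If $k_{\rm p}$ is symmetric, then $c(y)=c(z)$ whenever $k(y,z)\ne0$. So $c$ is locally constant, and hence constant. This proves uniqueness. ∎

## Appendix B Proofs for Section 4.1

We write $H=\mathcal H_k$, which is separable, and $\|\cdot\|$ for its norm. Open subsets of $\mathcal X$ are understood in the relative topology. Since $k$ is continuous, $K$ maps bounded weakly convergent sequences of measures to norm convergent sequences. In particular, $\{K\theta:\|\theta\|\le C\}$ is compact in $H$.

### B.1 Preliminaries for Proposition 1

We use two published results.

**Lemma 4 (Phelps, 1978).** *A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure, with any mean.*

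**Lemma 5 (Aubin and Cellina, 1984, Section 2.1).** *Let $O\subseteq H$ be open. Let $\Gamma$ assign to each $g\in O$ a nonempty convex subset of a fixed compact set, and suppose that its graph is closed in $O\times H$. Then from every point of $O$ there starts a Lipschitz curve, defined for a positive time, with $\dot g_t\in\Gamma(g_t)$ for almost every $t$.*

A maximal such curve is Lipschitz. If its lifetime is finite, it therefore converges to a point outside $O$.

### B.2 Proof of Proposition 1

Dividing all functions by $\sqrt{k(z,z)}$, we may assume that $k(z,z)=1$. Call $z$ a *crossing* of $g$ if $g$ changes sign on every neighborhood of $z$. In Steps 1–4, we fix a nonempty conv, open set $U\subseteq\mathcal X$, namely the intersection of $\mathcal X$ with an open ball, such that $k\ge1/2$ on $U\times U$.

**[Step 1]** *If $\xi$ lies in the closed span of $\{k_z:z\in U\text{ is a crossing of }g\}$, then*
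$${\rm dist}\big(G(g+t\xi)-G(g),\ \mathbb R\xi\big)=o(t).\tag{6}$$

Suppose that $G$ has a Gâteaux derivative $T$ at $g'$. Then $\|T\|\le1$. Since $G$ is Lipschitz, $T$ is a Fréchet derivative along finite-dimensional subspaces. It is therefore symmetric, as the second derivative of $\Phi$.

If $g'(z)=0$ and $\eta(z)=0$, then $G(g'+s\eta)(z)=0$ for all $s$. Thus $T$ preserves $k_z^\perp$, and $k_z$ is an eigenvector of $T$. The vectors $k_z$ with $z\in U$ are pairwise nonorthogonal. So all those with $g'(z)=0$ share one eigenvalue.

Fix $\varepsilon>0$, and approximate $\xi$ within $\varepsilon$ by a finite sum $\sum c_ik_{z_i}$ over crossings of $g$ in $U$. Every $g'$ close enough to $g$ has zeros $z_i'\in U$ near the $z_i$, with $\|\xi-\sum c_ik_{z_i'}\|\le2\varepsilon$. At such a $g'$, if $T$ exists,
$$|\langle T\xi,\eta\rangle|\le4\varepsilon\quad\text{for every unit vector }\eta\perp\xi.$$
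By Lemma 4 and Fubini's theorem, there are arbitrarily small $w\in H$ such that $G$ is differentiable at $g+w+s\xi$ for almost every $s$. Integrating over $s$ and letting $w\to0$ bounds the distance in (6) by $4\varepsilon|t|$ for small $t$.

**[Step 2]** Call a Lipschitz curve $g_t$ a *sweep* if there are compact sets $B_1,B_2\subset U$, possibly equal, with two properties.

- For almost every $t$, we have $\dot g_t=K\theta_t$ for a signed measure $\theta_t$ carried by the zeros of $g_t$ in $B_1\cup B_2$.
- For each $i$, the map $t\mapsto g_t(x)$ is either strictly increasing for all $x\in B_i$ or strictly decreasing for all $x\in B_i$.

*Along a sweep, $f_t=G(g_t)$ satisfies*
$$\dot f_t\in\mathbb R\,\dot g_t\quad\text{for almost every }t.\tag{7}$$

Take a countable base of nonempty open sets $W$. By strict monotonicity, there is at most one $t$ at which $g_t\ge0$ on $W$ and $g_t$ has a zero in $W\cap B_i$. The same holds with $g_t\le0$. So for all but countably many $t$, every zero in $B_1\cup B_2$ is a crossing. Lipschitz curves in $H$ are differentiable almost everywhere, and (6) gives (7).

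**[Step 3]** *Let $y_1\ne y_2$ be crossings of $g^\circ$ in $U$. There are neighborhoods $W_i$ of $y_i$ such that, for every $g$ near $g^\circ$, the function $G(g)$ is a scalar multiple of $g$ on $W_1\cup W_2$.*

The Gram matrix at $y_1,y_2$ is invertible. We can therefore choose $C\ge1$, and then small disjoint compact convex neighborhoods $B_i\subset U$ of $y_i$, with two properties.

- For all $x_i,z_i\in B_i$ and $|v_i|\le2$, some $\theta$ on $\{z_1,z_2\}$ with $\|\theta\|\le C$ satisfies $K\theta(x_i)=v_i$ for $i=1,2$.
- If $\|\theta\|\le C$, then $K\theta$ oscillates by at most $1/2$ on each $B_i$.

Choose $m>0$ such that $g^\circ$ takes values above $3m$ and below $-3m$ on each $B_i$. Every function in $O=\{g:\|g-g^\circ\|<2m\}$ then takes all values in $[-m,m]$ on each $B_i$.

Let $\|g-g^\circ\|<m$. Take $x_i\in B_i$ with $\tau\le|g(x_i)|\le2\tau$ for $i=1,2$, where $0<\tau\le m/C$. Set $v_i=-g(x_i)/\tau$. For $g'\in O$, define
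$$\Gamma(g')=\big\{K\theta:\ \|\theta\|\le C,\ {\rm supp}\,\theta\subseteq\{g'=0\}\cap(B_1\cup B_2),\ K\theta(x_i)=v_i\text{ for }i=1,2\big\}.$$
These sets are nonempty and convex, and weak compactness shows that the graph is closed.

Lemma 5 gives a curve from $g$. Its speed is at most $C$, so it stays in $O$ through time $\tau$. It is a sweep, because $|v_i|\ge1$ and $|\dot g_t-v_i|\le1/2$ on $B_i$.

At time $\tau$ we have $g_\tau(x_i)=0$, and hence $f_\tau(x_i)=0$. By (7), the quantity $v_2f_t(x_1)-v_1f_t(x_2)$ is constant in $t$. Therefore
$$\frac{G(g)(x_1)}{g(x_1)}=\frac{G(g)(x_2)}{g(x_2)}.$$

Any two points of $\{x\in B_1\cup B_2:0<|g(x)|\le m/C\}$ are joined by a finite chain in this set that alternates between $B_1$ and $B_2$, with consecutive values of $|g|$ within a factor of two. So $G(g)/g$ is constant on the set. Since $G(g)$ also vanishes at the zeros of $g$, the claim follows.

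**[Step 4]** *If $g$ changes sign on $U$, then $G(g)$ is a scalar multiple of $g$ on $U$.*

Call $g$ *generic* if no function $g+K\theta$, with $\theta$ a finite signed measure, vanishes on a nonempty open set. For open $W$, let $H(W)$ be the closed span of $\{k_z:z\in W\}$. It is infinite-dimensional, and $H(W)^\perp$ consists of the functions vanishing on $W$. The set
$$H(W)^\perp+\{K\theta:\|\theta\|\le n\}$$
is closed. Its projection on $H(W)$ is compact, so it has empty interior. By Baire's theorem, generic functions are dense. The identities $G(g)(x)\,g(x')=G(g)(x')\,g(x)$ pass to limits, so it suffices to treat generic $g$.

Suppose that a generic function changes sign on a convex open set. The closures of its positive and negative sets cover that set, and they meet exactly at the crossings. Since $d\ge2$, deleting one point leaves the set connected. Hence there are at least two crossings. By Step 3, a generic $g$ that changes sign on $U$ has a single number $\rho(g)$ such that $G(g)=\rho(g)g$ near every crossing in $U$.

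Take $p,x\in U$ with $g(p)>0>g(x)$. Apply Lemma 5 on $O=\{g':g'(p)>0>g'(x)\}$. Here $\Gamma(g')$ consists of the functions $K\theta$, where $\theta$ is a probability measure on the zeros of $g'$ in the segment $[p,x]$.

The maximal curve from $g$ satisfies $\dot g_t\ge1/2$ on $U$. So it is a sweep, and it ends at a finite time $\tau$ with $g_\tau(x)=0$. Each $g_t-g$ has the form $K\theta$, so each $g_t$ is generic.

We show that $\rho_t:=\rho(g_t)$ is constant on $[0,\tau)$. Near any time in this interval, Step 3 gives a fixed convex open $W\subseteq U$ on which $g_t$ changes sign and $f_t$ is a multiple of $g_t$. Since $W$ contains a crossing, that multiple is $\rho_t$. Evaluating at a point of $W$ where $g_t\ne0$ shows that $\rho_t$ is locally Lipschitz.

By (7), for almost every $t$ there is $b_t$ with $\dot f_t=b_t\dot g_t$. Hence
$$b_t\,\dot g_t=\dot\rho_t\,g_t+\rho_t\,\dot g_t\quad\text{on }W.$$
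At a zero of $g_t$ in $W$, this gives $b_t=\rho_t$. It then gives $\dot\rho_t=0$.

Thus $f_t-\rho(g)g_t$ is constant in $t$. It vanishes at $x$ at time $\tau$, so $G(g)(x)=\rho(g)g(x)$. Applying the same argument to $-g$ and $\Phi(-\,\cdot)$ handles the points where $g>0$.

**[Step 5]** Call a nonempty open set $V$ *good* if $G(g)$ is a multiple of $g$ on $V$ whenever $g$ changes sign on $V$. By Step 4, all sufficiently small relative balls are good.

Let $V$ be good, and decompose $g=u+v$ with $u\in H(V)$ and $v\in H(V)^\perp$. The elements of $H(V)$ that change sign on $V$ form an open connected cone. Indeed, this cone is the union of the convex cones $\{u(p)>0>u(x)\}$ over distinct $p,x\in V$. Any two of these with disjoint pairs of points intersect, by strict positive definiteness.

On this cone, the $H(V)$-component of $G(u+v)$ equals $\rho u$ for a scalar $\rho$. So $\Phi(u+v)$ has zero derivative along spheres in $u$, and
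$$\Phi(u+v)=\psi(\|u\|,v)\tag{8}$$
for some function $\psi$. Differentiating (8) shows that $\rho$ and $h:=G(g)-\rho g$ depend only on $(\|u\|,v)$.

Let $V'$ be a good set that meets $V$. Replace $u$ by an element $u'\in H(V)$ of the same norm that changes sign on $V\cap V'$. For $g'=u'+v$, we have $G(g')=\rho g'+h$. We also have $G(g')=\rho'g'$ on $V'$ for some $\rho'$. Since $h=0$ on $V$, comparison on $V\cap V'$ gives $\rho'=\rho$. Hence $h=0$ on $V'$.

So $G(g)$ is a multiple of $g$ on $V\cup V'$ whenever $g$ changes sign on $V$, and likewise whenever it changes sign on $V'$. Any other $g$ that changes sign on the union must vanish on $V\cap V'$. Such functions are nowhere dense, so they are covered by continuity. Thus $V\cup V'$ is good.

Finitely many such unions show that $\mathcal X$ is good. Equation (8) with $V=\mathcal X$ is the proposition. ∎

### B.3 Proof of Theorem 2

[Step 1] For $f\in C(\mathcal X)$, put $\Pi_zf=f-f(z)k_z/k(z,z)$. If $f\in\overline{\mathcal F}$, Lemma 1(iv) gives
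$$\mu(\Pi_zf)=(\mu-A\mu(z)\delta_z)(f)\le N(\mu).$$
So $\Pi_z$ preserves $\overline{\mathcal F}$, by (2). On $H$, it is the orthogonal projection onto $k_z^\perp$.

The set $\mathcal F'=\overline{\mathcal F}\cap H$ is closed and convex in $H$. Hence
$$\Phi(g)=\tfrac12\,{\rm dist}(g,\mathcal F')^2$$
has a 1-Lipschitz gradient. Moreover, $\Phi(\Pi_zg)\le\Phi(g)$, since $\Pi_z$ is a contraction preserving $\mathcal F'$. If $g(z)=0$, the map $t\mapsto\Phi(g+tk_z)$ is therefore minimized at $0$, and so $\nabla\Phi(g)(z)=0$.

Proposition 1 now applies. Since $\mathcal F'=\{\Phi=0\}$, there is $r\in[0,\infty]$ such that a sign-changing $g\in H$ lies in $\overline{\mathcal F}$ if and only if $\|g\|\le r$. Assumption (A1) gives $r<\infty$. By Lemma 1(ii) and (v), $\mathcal F'$ contains a sign-changing function, so $r>0$.

[Step 2] Let $f\in\overline{\mathcal F}$ change sign. For a finite set $S$, let $I_Sf$ be its interpolant in the span of $\{k_z:z\in S\}$. The product of the $\Pi_z$ over $z\in S$ fixes $f-I_Sf$. On that finite-dimensional span, the product has norm less than one, since it preserves the norm only of functions that vanish on $S$.

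Iterating the product gives $f-I_Sf\in\overline{\mathcal F}$. By symmetry and convexity, $I_Sf/2\in\mathcal F'$. Hence $\|I_Sf\|\le2r$ whenever $f$ changes sign on $S$. Weak compactness of balls now gives $f\in H$. Thus $\overline{\mathcal F}$ and $\mathcal H_{k,r}$ contain the same sign-changing functions.

[Step 3] Both sets are symmetric, convex, and uniformly closed, and both contain $ck_z$ for small $c>0$. Suppose that one of them contains a nonzero $f\ge0$ with $f(z)=0$. It then contains $(1-\varepsilon)f-\varepsilon ck_z$, which changes sign for small $\varepsilon$. Letting $\varepsilon\to0$ shows that $f$ lies in the other set. This proves the first assertion.

If the classifier is not constant, then $K\mu_P$ has a zero. By Theorem 1, every optimizer has a zero, and so it lies in $\mathcal H_{k,r}$. Conversely, $rK\mu_P/\|K\mu_P\|$ lies in $\overline{\mathcal F}$. The remaining assertions follow from the Cauchy–Schwarz inequality and its equality case. ∎

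## Appendix C Proofs for Section 4.2

### C.1 Proof of Proposition 2

(a) Let $k$ be Gaussian, fix $z_0$, and choose $\delta>0$ with $2\delta<\min_xk(z_0,x)^2$. Set
$$\mathcal F=\{f\in\mathcal H_{k,1}:|f(z_0)|\le1-\delta\}.$$
This set is convex and admissible. It is not strictly convex, so it is not an RKHS ball. Any $f\in\mathcal H_{k,1}$ with $f(z_0)\ge1-\delta$ satisfies $\|f-k_{z_0}\|^2\le2\delta$, and is therefore strictly positive.

Let $g=K\mu/\|K\mu\|$. If $g\in\mathcal F$, it is the unique optimizer. Otherwise, by symmetry, we may assume that $g(z_0)>1-\delta$. Every optimizer $f$ then has $f(z_0)=1-\delta$, since a small move toward $g$ would otherwise improve it. Both $f$ and $g$ are strictly positive, so their signs agree.

(b) Let $H$ be the Gaussian RKHS on $\mathbb R$. Its elements are analytic, so restriction identifies $H$ isometrically with the RKHS on any interval. Choose a unit vector $u$ with $u(0)=0$ and $u'(0)>0$.

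Every $g$ near $u$ has exactly one zero $\zeta(g)$ in a fixed small interval $I$ around $0$, and $\zeta$ is smooth. The vector field $g\mapsto k_{\zeta(g)}$ is tangent to the unit sphere. The derivative of $\zeta$ along it is $-1/g'(\zeta(g))\ne0$. The flow-box theorem thus gives smooth coordinates $(\zeta,w)$ on the sphere near $u$. Here $w$ takes values in a Hilbert space, vanishes at $u$, and is constant along the vector field.

Let $\chi=\chi_1(\zeta)\chi_2(\|w\|^2)$, where the smooth cutoffs take values in $[0,1]$ and equal one near zero. Take their supports small enough that $\chi$, extended by zero, has bounded first and second derivatives on the sphere. Extend $\chi$ to an even function that is homogeneous of degree zero.

Choose $[-b,b]\subset I$ in the interior of $\{\chi_1=1\}$, and define
$$\Phi(g)=\tfrac12\|g\|^2\,(1+\varepsilon\chi(g)).$$
For small $\varepsilon>0$, this function is strongly convex, so $N=\sqrt{2\Phi}$ is a smooth equivalent norm on $H$.

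By construction, $\nabla\Phi(g)(z)=0$ whenever $z\in[-b,b]$ and $g(z)=0$. So for arbitrary $g$, the strictly convex function $t\mapsto\Phi(g+tk_z)$ is minimized at $t=-g(z)$. Its derivative at $0$, which is $\nabla\Phi(g)(z)$, therefore has the sign of $g(z)$.

Let $\mathcal F$ be one half of the dual unit ball of $N$. It is convex and admissible on $[-b,b]$. Its optimizer for $\mu$ is $\frac12\nabla N(K\mu)$, which has the sign of $K\mu$.

However, $N(g)/\|g\|$ equals $\sqrt{1+\varepsilon}$ near $u$, and it equals $1$ for functions that change sign twice on $[-b,b]$. Functions of the form $K\mu$ are dense, so both values occur with nonconstant classifiers. Rescaling $[-b,b]$ to $[0,1]$ completes the proof. ∎

### C.2 Proof of Proposition 3

By symmetry, $\mathcal F$ is also closed under minima. Let $\mu\le\mu'$ have optimizers $f$ and $f'$. Then
$$\mu'(f\vee f')-\mu'(f')=\mu'\big((f-f')_+\big)\ge\mu\big((f-f')_+\big)=\mu(f)-\mu(f\wedge f')\ge0 .$$
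So $f\vee f'$ is an optimizer for $\mu'$.

Taking $\mu=\mu'$ shows that the compact set of optimizers is closed under maxima. Its element with the largest Lebesgue integral is therefore its largest element. Since $2\pi Q_{\rm p}-Q_{\rm u}$ increases with $\pi$, the same inequality gives monotonicity. ∎
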